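\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pj}{\mathscr{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pe}{\phi_{\varepsilon}}
\newcommand{\law}{\overset{\mathcal{L}}{\longrightarrow}}

\begin{document}

\title{Kernel entropy estimation for linear processes: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a short memory linear process $\{X_n: n\in\N\}$ with marginal density $f$. Xiong and Xu obtained a bias bound, a linear approximation and a central limit theorem for
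\[
\frac{2}{n(n-1)h_n}\sum_{1\le i<j\le n}K\Big(\frac{X_i-X_j}{h_n}\Big)
\]
as an estimator of $\int_{\R}f^2(x)\,dx$. We give a short proof of their theorem. Once the empirical measure is split into a martingale and a sum of conditional densities, the degenerate part of the estimator is controlled by orthogonality and the Cauchy--Schwarz inequality. The argument needs weaker assumptions and removes one term from the error bound.

\medskip
\noindent{\bf Keywords}: linear process, quadratic functional, kernel estimator, martingale, conditional density
\end{abstract}

\section{Introduction}

Let $\{\eps_i: i\in\mathbb{Z}\}$ be i.i.d.\ real random variables, and consider the linear process
\begin{equation}\label{X}
X_n=\sum_{i=0}^{\infty}a_i\eps_{n-i}.
\end{equation}
The coefficients $a_i$ are real, and the series is supposed to converge in distribution, hence almost surely. When $X_n$ has a bounded density $f$, its quadratic R\'enyi entropy is $R(f)=-\ln\int_{\R}f^2(x)\,dx$. The usual kernel estimator of this integral is
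\begin{equation}\label{T}
T_n(h_n)=\frac{2}{n(n-1)h_n}\sum_{1\le i<j\le n}K\Big(\frac{X_i-X_j}{h_n}\Big),\qquad n\ge2.
\end{equation}
Here $0<h_n\to0$, and $K$ is bounded, even, and satisfies $\int_{\R}K(u)\,du=1$ and $\int_{\R}u^2|K(u)|\,du<\infty$. Gin\'e and Nickl \cite{gn} studied \eqref{T} for independent data, and Sang, Sang and Xu \cite{ssx} for linear processes. Xiong and Xu \cite{xx}, drawing on \cite{lx}, sharpened the results of \cite{ssx}. The purpose of this note is to give a simpler proof of their main result, \cite[Theorem 1.1]{xx}.

Write $\iota=\sqrt{-1}$, $\pe(\lambda)=\E e^{\iota\lambda\eps_1}$ and $\widehat u(\lambda)=\int_{\R}e^{\iota\lambda x}u(x)\,dx$. We prove the theorem in the following stronger form.

\begin{theorem}\label{thm}
Let $\gamma\in(0,1]$ and suppose that
\begin{enumerate}
\item[{\bf (A1)}] $\sum_{i\ge0}|a_i|^{\gamma}<\infty$, and $a_i\ne0$ for at least two indices $i$;
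\item[{\bf (A2)}] $\E|e^{\iota\lambda\eps_1}-\pe(\lambda)|^2\le c_\gamma(|\lambda|^{2\gamma}\wedge1)$ for some constant $c_\gamma$ and every $\lambda\in\R$;
\item[{\bf (A3)}] $\int_{\R}|\lambda|^{2\gamma}|\pe(\lambda)|^2\,d\lambda<\infty$.
\end{enumerate}
Put $Y_i=2(f(X_i)-\E f(X_i))$. Then, with constants $c_1,c_2$ not depending on $n$,
\begin{gather}
\Big|\E T_n(h_n)-\int_{\R}f^2(x)\,dx\Big|\le c_1\Big(\frac1n+h_n^{2\gamma}\Big),\label{bias}\\
\E\Big|T_n(h_n)-\E T_n(h_n)-\frac1n\sum_{i=1}^nY_i\Big|\le c_2\Big(\frac1{\sqrt{n^2h_n}}+\frac{h_n^{\gamma}}{\sqrt n}\Big).\label{lin}
\end{gather}
Moreover, there is $\sigma^2\in(0,\infty)$ such that, whenever $nh_n\to\infty$,
\begin{equation}\label{clt}
\sqrt n\,\big[T_n(h_n)-\E T_n(h_n)\big]\law N(0,4\sigma^2).
\end{equation}
\end{theorem}

\noindent{\bf Remark}: (i) Theorem \ref{thm} contains \cite[Theorem 1.1]{xx}. That theorem asks for three non-zero coefficients and, beyond {\bf (A3)}, for either $\int_{\R}|\lambda|^{3\gamma}|\pe(\lambda)|^2\,d\lambda<\infty$ or $\sup_\lambda|\lambda|^\gamma|\widehat K(\lambda)|<\infty$. Its version of \eqref{lin} has the additional term $(n^3h_n^2)^{-1/2}$ on the right.

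(ii) One non-zero coefficient is not enough for $\sigma^2>0$. Independent uniform variables satisfy {\bf (A2)} and {\bf (A3)} for $\gamma<1/2$, and for them $Y_i=0$.

\medskip
Let us compare the proofs. The difficulty lies in the degenerate term of the Hoeffding decomposition of $T_n(h_n)$. In \cite{xx}, as for \cite[Theorem 2.1]{ssx}, both arguments of this term are expanded into martingale projections. Squaring produces expectations of products of four projections, which are estimated case by case according to the positions of the indices.

We condition only once, and write $\delta_{X_j}-f=(\delta_{X_j}-g_j)+(g_j-f)$, where $g_j$ is the density of $X_j$ given the past. The first pieces are martingale differences. The second pieces are functions, and their sum has $L^2(\R)$ norm of order $\sqrt n$. Consequently all terms containing a second piece are bounded at once by Cauchy--Schwarz, and what remains is a martingale. No fourfold products arise, and the kernel need not be smoothed.

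The ingredients have the following origins. The splitting is the one used by Wu and Mielniczuk \cite{wm} for kernel density estimators. Hoeffding's decomposition was applied to \eqref{T} in \cite{gn}, and treating a degenerate $U$-statistic as a martingale is classical, see Hall \cite{hall}. Pairs of nearby indices are also set apart in \cite{xx}. The projection estimate \eqref{proj} and the Fourier treatment of the bias come from \cite{ssx}, and both are proved again below. Apart from textbook facts, the only result we quote is Hannan's central limit theorem \cite{hannan}. The inequality $\sigma^2>0$ is stated in \cite{xx} without a separate argument; we supply one in the last step, on which the other steps do not depend.

The bound \eqref{lin} allows a single bandwidth rule for all $\gamma$.

\begin{corollary}
Suppose that {\bf (A1)}--{\bf (A3)} hold and $h_n\asymp n^{-2/(4\gamma+1)}$. For $\gamma\le1/4$,
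\[
T_n(h_n)-\int_{\R}f^2(x)\,dx=O_{\mathbb P}\big(n^{-\frac{4\gamma}{4\gamma+1}}\big).
\]
For $\gamma>1/4$, we have $\sqrt n\,[T_n(h_n)-\int_{\R}f^2(x)\,dx]\law N(0,4\sigma^2)$ and, when $K\ge0$,
\[
\sqrt n\,\Big[-\ln\Big(\frac1n+T_n(h_n)\Big)-R(f)\Big]\law N\Big(0,\frac{4\sigma^2}{(\int_{\R}f^2(x)\,dx)^2}\Big).
\]
\end{corollary}

Indeed, $h_n^{2\gamma}$ and $(n^2h_n)^{-1/2}$ are both of order $n^{-4\gamma/(4\gamma+1)}$, and $n^{-1}\sum_{i\le n}Y_i=O_{\mathbb P}(n^{-1/2})$ by Step 5 below. The last assertion follows by the delta method. For $\gamma<1/4$ the rate is faster than the rate $n^{-3\gamma/(2\gamma+1)}$ of \cite[Corollary 1.2]{xx}. It was obtained in \cite[Corollary 2.1]{ssx} under a stronger, fourth moment form of {\bf (A2)}.

In what follows, $\phi$ is the characteristic function of $X_0$. We write $\|Z\|=(\E|Z|^2)^{1/2}$ for a random variable and $\|u\|_1,\|u\|_2$ for the norms of $L^1(\R)$ and $L^2(\R)$. Constants $c$ may differ at each occurrence, but never depend on $n$, on $\lambda$ or on a time index. We abbreviate $h=h_n$, $T_n=T_n(h_n)$ and $K_h(x)=h^{-1}K(x/h)$.

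\section{Proof of the main result}

We begin with three elementary estimates. Relabelling the innovations, we may assume $a_0\ne0$. Fix $p\ge1$ with $a_p\ne0$. By {\bf (A3)} and Cauchy--Schwarz,
\begin{equation}\label{two}
\int_{\R}(1+|\lambda|^{2\gamma})\,|\pe(a\lambda)\pe(b\lambda)|\,d\lambda<\infty\qquad\text{for all }a,b\ne0.
\end{equation}
Thus $a_0\eps_0$ has a density $g\in L^2(\R)$, and $(1+|\lambda|^{2\gamma})\phi(\lambda)$ is integrable. Also, any convergent linear series in the innovations with at least two non-zero coefficients has an integrable characteristic function, and so a bounded continuous density vanishing at infinity. We use this version of $f$.

The assumptions on the kernel give $K\in L^1(\R)\cap L^2(\R)$ and
\begin{equation}\label{ker}
|\widehat K(t)-1|=\Big|\int_{\R}(\cos tu-1)K(u)\,du\Big|\le c\,(t^2\wedge1)\le c\,(|t|^{\gamma}\wedge|t|^{2\gamma}).
\end{equation}

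Let $\F_i=\sigma(\eps_k:k\le i)$ and $\Pj_iZ=\E[Z|\F_i]-\E[Z|\F_{i-1}]$. The projections $\Pj_i$ are mutually orthogonal, and $\E[Z|\F_j]-\E Z=\sum_{i\le j}\Pj_iZ$ in mean square whenever $\|Z\|<\infty$. By independence, for $k\ge0$,
\[
\Pj_{j-k}e^{\iota\lambda X_j}=\Big(\prod_{0\le\ell<k}\pe(a_\ell\lambda)\Big)\big(e^{\iota\lambda a_k\eps_{j-k}}-\pe(a_k\lambda)\big)\,e^{\iota\lambda\sum_{\ell>k}a_\ell\eps_{j-\ell}},
\]
so {\bf (A2)} gives
\begin{equation}\label{proj}
\|\Pj_{j-k}e^{\iota\lambda X_j}\|\le c\,|a_k\lambda|^{\gamma}\prod_{0\le\ell<k}|\pe(a_\ell\lambda)|.
\end{equation}

\noindent{\it Proof of Theorem \ref{thm}.} Step 1 proves \eqref{bias}, Steps 2--4 prove \eqref{lin}, and Steps 5 and 6 prove \eqref{clt}.

\medskip
\noindent{\bf Step 1.} We bound the bias. Let $\chi_k$ be the characteristic function of $X_k-X_0$. The difference $\chi_k(\lambda)-|\phi(\lambda)|^2$ is the covariance of $e^{\iota\lambda X_k}$ and $e^{\iota\lambda X_0}$. For $k>p$, by orthogonality and \eqref{proj}, its modulus is at most
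\[
\sum_{\ell\ge0}\|\Pj_{-\ell}e^{\iota\lambda X_k}\|\,\|\Pj_{-\ell}e^{\iota\lambda X_0}\|
\le c\,|\lambda|^{2\gamma}|\pe(a_0\lambda)\pe(a_p\lambda)|\sum_{\ell\ge0}|a_{k+\ell}a_\ell|^{\gamma}.
\]
For $1\le k\le p$, the coefficients of $X_k-X_0$ add up to zero, since $\sum_i|a_i|<\infty$, and the first one is $a_0\ne0$. At least two of them are therefore non-zero, and $\chi_k$ is integrable. By {\bf (A1)} and \eqref{two}, we conclude that $\sum_{k\ge1}\big\|\chi_k-|\phi|^2\big\|_1<\infty$.

Fourier inversion of $\chi_k$ gives $\E K_h(X_k-X_0)=\frac1{2\pi}\int_{\R}\widehat K(h\lambda)\chi_k(\lambda)\,d\lambda$. Hence, by Plancherel's formula,
\begin{align*}
\E T_n-\int_{\R}f^2(x)\,dx
&=\sum_{k=1}^{n-1}\frac{n-k}{\pi n(n-1)}\int_{\R}\widehat K(h\lambda)\big(\chi_k(\lambda)-|\phi(\lambda)|^2\big)\,d\lambda\\
&\qquad+\frac1{2\pi}\int_{\R}\big(\widehat K(h\lambda)-1\big)|\phi(\lambda)|^2\,d\lambda.
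\end{align*}
The first term is $O(1/n)$ because $\widehat K$ is bounded, and the second is $O(h^{2\gamma})$ by \eqref{ker}. This is \eqref{bias}.

\medskip
\noindent{\bf Step 2.} We decompose $T_n$. Identify an integrable function with the signed measure of which it is the density. For finite signed measures $\mu,\nu$ write $\langle\nu,u\rangle=\int u\,d\nu$, and define the symmetric bilinear form
\[
B(\mu,\nu)=\iint K_h(x-y)\,\mu(dy)\,\nu(dx)=\langle\nu,K_h*\mu\rangle.
\]
Given $\F_{j-1}$, the variable $X_j$ has density $g_j(x)=g(x-\sum_{\ell\ge1}a_\ell\eps_{j-\ell})$. With $\delta_x$ the unit mass at $x$, set
\[
m_j=\delta_{X_j}-g_j,\qquad r_j=g_j-f,\qquad M_j=\sum_{i=1}^jm_i,\qquad R_j=\sum_{i=1}^jr_i.
\]
Insert $\delta_{X_j}=f+m_j+r_j$ into $T_n=\frac1{n(n-1)}\sum_{i\ne j}B(\delta_{X_i},\delta_{X_j})$. Since $Y_j=2\langle m_j+r_j,f\rangle$, we obtain
\begin{equation}\label{dec}
T_n-\E T_n-\frac1n\sum_{j=1}^nY_j=\frac2n\langle M_n+R_n,\,K_h*f-f\rangle+\frac{U_n-\E U_n}{n(n-1)},
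\end{equation}
where $U_n=\sum_{i\ne j}B(m_i+r_i,m_j+r_j)$. By the symmetry of $B$,
\begin{equation}\label{U}
U_n=2\sum_{1\le i<j\le n}B(m_i,m_j)+B(2M_n+R_n,R_n)-\sum_{j=1}^nB(2m_j+r_j,r_j).
\end{equation}

\medskip
\noindent{\bf Step 3.} We estimate $M_j$ and $R_j$. If $u$ is a bounded $\F_{j-1}$-measurable random function, then $\langle m_j,u\rangle=u(X_j)-\E[u(X_j)|\F_{j-1}]$ is a martingale difference, and
\begin{equation}\label{m1}
\E|\langle m_j,u\rangle|\le2\,\E\langle g_j,|u|\rangle\le2\|g\|_2\,\E\|u\|_2.
\end{equation}
The sum $\sum_{\ell=0}^pa_\ell\eps_{j-\ell}$ has a bounded density and is independent of $\F_{j-p-1}$. Hence, if $u$ is $\F_{j-p-1}$-measurable,
\begin{equation}\label{m2}
\E\langle m_j,u\rangle^2\le\E\,u(X_j)^2\le c\,\E\|u\|_2^2.
\end{equation}

The measure $m_i$ has total variation at most $2$, so $\|K_h*m_i\|_2\le2\|K_h\|_2\le c/\sqrt h$. For each $x$, the variables $K_h*m_i(x)$ are martingale differences. Therefore
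\begin{equation}\label{M}
\E\|K_h*M_j\|_2^2=\sum_{i=1}^j\E\|K_h*m_i\|_2^2\le\frac{cj}h.
\end{equation}
Next, $\widehat{r_i}(\lambda)=\E[e^{\iota\lambda X_i}|\F_{i-1}]-\phi(\lambda)=\sum_{k\ge1}\Pj_{i-k}e^{\iota\lambda X_i}$. For fixed $k$, the terms with different $i$ are orthogonal, so \eqref{proj} and {\bf (A1)} give
\[
\|\widehat{R_j}(\lambda)\|\le\sum_{k\ge1}\Big\|\sum_{i=1}^j\Pj_{i-k}e^{\iota\lambda X_i}\Big\|\le c\sqrt j\,|\lambda|^{\gamma}|\pe(a_0\lambda)|.
\]
By Plancherel's formula and {\bf (A3)},
\begin{equation}\label{R}
\E\|R_j\|_2^2\le cj.
\end{equation}

\medskip
\noindent{\bf Step 4.} We bound the right side of \eqref{dec}. By Cauchy--Schwarz, Young's inequality, \eqref{M} and \eqref{R},
\[
\E|B(2M_j+R_j,R_j)|\le\E\Big[\big(2\|K_h*M_j\|_2+\|K\|_1\|R_j\|_2\big)\|R_j\|_2\Big]\le\frac{cj}{\sqrt h}.
\]
The case $j=n$ bounds the second term of \eqref{U}. By stationarity, the case $j=1$ bounds each summand of the third term. For the first term, write
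\[
\sum_{i<j}B(m_i,m_j)=\sum_{0<j-i\le p}\langle m_j,K_h*m_i\rangle+\sum_{j=p+2}^n\langle m_j,K_h*M_{j-p-1}\rangle.
\]
The first sum on the right has at most $pn$ terms, each with mean absolute value at most $c/\sqrt h$ by \eqref{m1}. The second is a sum of martingale differences, so its second moment is at most $cn^2/h$ by \eqref{m2} and \eqref{M}. Altogether,
\[
\E|U_n|\le\frac{cn}{\sqrt h}.
\]
Finally, let $w=K_h*f-f$. By orthogonality, \eqref{m2}, \eqref{R} and \eqref{ker},
\[
\E\langle M_n+R_n,w\rangle^2\le cn\|w\|_2^2\le cn\int_{\R}|\widehat K(h\lambda)-1|^2|\phi(\lambda)|^2\,d\lambda\le cn\,h^{2\gamma}.
\]
The last two bounds and \eqref{dec} prove \eqref{lin}.

\medskip
\noindent{\bf Step 5.} We prove asymptotic normality. Hannan's theorem (\cite{hannan}; see \cite[Section 3]{vw} for this formulation) says that if $Z_j=F(\eps_j,\eps_{j-1},\dots)$ is real, centered and square integrable, and $\sum_{k\ge0}\|\Pj_0Z_k\|<\infty$, then $n^{-1/2}\sum_{j=1}^nZ_j\law N(0,\|\sum_{k\ge0}\Pj_0Z_k\|^2)$. By Fourier inversion and \eqref{proj},
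\[
\|\Pj_0f(X_k)\|\le\frac1{2\pi}\int_{\R}|\phi(\lambda)|\,\|\Pj_0e^{\iota\lambda X_k}\|\,d\lambda\le c\,|a_k|^{\gamma},
\]
which is summable. Thus
\[
\frac1{\sqrt n}\sum_{j=1}^nY_j\law N(0,4\sigma^2),\qquad\text{where}\quad\sigma^2=\E D^2<\infty,\quad D=\sum_{k\ge0}\Pj_0f(X_k).
\]
If $nh_n\to\infty$, the right side of \eqref{lin} is $o(n^{-1/2})$, and \eqref{clt} follows.

\medskip
\noindent{\bf Step 6.} We check that $\sigma^2>0$. Suppose that $D=0$ almost surely. Let $S$ be the support of the law of $\eps_0$. This law has a density, so $S$ has no isolated points.

\smallskip
{\it Finitely many non-zero coefficients.} Let $a_q$ be the last one, so that $q\ge1$. The terms of $D$ with $k\ge1$ do not involve $\eps_{-q}$ and vanish for $k>q$, while $\E[f(X_0)|\F_{-1}]$ does not involve $\eps_0$. As $f$ is bounded and continuous, $D=0$ therefore gives continuous functions $G_1,G_2$ with
\[
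f(a_0x_0+\dots+a_qx_q)=G_1(x_0,\dots,x_{q-1})+G_2(x_1,\dots,x_q)\quad\text{on }S^{q+1}.
\]
Hence, for $s,s'\in a_0S$, $t,t'\in a_qS$ and $z\in a_1S+\dots+a_{q-1}S$ (with $z=0$ if $q=1$),
\begin{equation}\label{rect}
f(s+t+z)+f(s'+t'+z)=f(s'+t+z)+f(s+t'+z).
\end{equation}
Let $y$ be the largest point at which $f$ attains its maximum, and let $\tilde g\in L^2(\R)$ be the density of $a_q\eps_0$. Since $g*\tilde g$ is bounded and continuous,
\[
0<f(y)=\E\,(g*\tilde g)\Big(y-\sum_{0<\ell<q}a_\ell\eps_{-\ell}\Big).
\]
So $\int_{\R}g(s)\tilde g(y-z-s)\,ds>0$ for some $z$ as above. We can then choose $s<s'$ in $a_0S$ such that $t=y-z-s$ and $t'=y-z-s'$ lie in $a_qS$. With $d=s'-s>0$, identity \eqref{rect} reads $2f(y)=f(y+d)+f(y-d)$. This contradicts the choice of $y$.

\smallskip
{\it Infinitely many non-zero coefficients.} In this case $f$ is smooth. Indeed, {\bf (A2)} gives
\[
|\pe(\lambda)|-|\pe(\lambda+s)|\le\big|\E\big[e^{\iota(\lambda+s)\eps_0}\big(e^{-\iota s\eps_0}-\pe(-s)\big)\big]\big|\le c\,|s|^{\gamma}.
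\]
For $\lambda\ge1$, average over $0<s<\lambda^{-\gamma}$ and use Cauchy--Schwarz and {\bf (A3)} to get $|\pe(\lambda)|\le c\,(\lambda^{-\gamma/2}+\lambda^{-\gamma^2})$. So $\phi(\lambda)=\prod_k\pe(a_k\lambda)$ decays faster than every power, and all derivatives of $f$ exist and are bounded.

Let $\psi_k(x)=\E f(X_k-a_k\eps_0+a_kx)-\E f(X_k)$. Then $\psi_k(\eps_0)=\E[\Pj_0f(X_k)|\eps_0]$, so by Step 5 the series $\sum_k\psi_k(\eps_0)$ converges almost surely to $\E[D|\eps_0]=0$. Since $|\psi_k'|+|\psi_k''|\le c|a_k|$, the series $\psi=\sum_k\psi_k$ converges everywhere to a $C^2$ function and can be differentiated twice term by term. Now $\psi$ vanishes on $S$. As $S$ has no isolated points, so does $\psi'$, and then so does $\psi''$. But
\[
\E\psi''(\eps_0)=\sum_{k\ge0}a_k^2\int_{\R}f''(x)f(x)\,dx=-\frac1{2\pi}\sum_{k\ge0}a_k^2\int_{\R}\lambda^2|\phi(\lambda)|^2\,d\lambda<0,
\]
a contradiction. Thus $\sigma^2>0$ in both cases, and Theorem \ref{thm} is proved. \hfill$\square$

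\end{document}
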